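# Event-Triggered Distributed Time-Varying Optimization with Nonidentical Hessians and an Order-Optimal Number of Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often agents must communicate to solve a distributed time-varying optimization problem (DTOP). Li, Cheng, van Heijster and Qin obtained asymptotic tracking with event-triggered communication when all local Hessians are identical. We remove this condition. Let the average objective be $\mu$-strongly convex, and let the local gradients drift at speed at most $\bar f$. First, we design a gradient-based controller that reaches consensus in fixed time and tracks the optimal trajectory with a prescribed accuracy $\rho(t)$, on any strongly connected digraph. Second, we show that the worst-case number of broadcasts per agent on a long horizon $[0,T]$ has the optimal order $(\bar f/\mu)\int_0^T dt/\rho(t)$. The constants do not depend on the Hessians, the network or the dimension $n$. A variant that sends one $n$-vector per broadcast costs a further factor $n$, and its number of probe points is also of optimal order. Finally, a battery example illustrates the results.

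## 1 Introduction

Networked systems often have to follow the minimizer of an objective that changes while it is being optimized [2]. State-of-charge balancing [3] and multi-robot navigation [5] are typical cases. Each agent knows only one term of the objective, so the moving minimizer must be found through communication.

Exact tracking is well understood when communication is continuous. In [4], a signum-based algorithm was given for identical Hessians, together with an estimator-based algorithm for nonidentical ones. In [6], uncertain quadratic costs with nonidentical Hessians were treated by three continuously running estimators. With sampled information, the guarantees are weaker. The method in [7] reaches a neighborhood of the optimum whose size depends on an upper bound for the Hessians. The event-triggered average tracking in [8] also leaves a residual error.

The closest work is that of Li, Cheng, van Heijster and Qin [1]. Their Theorem 3.1 gives asymptotic tracking without Zeno behavior on a connected bidirectional graph. It requires strongly convex local costs with identical Hessians, and the removal of the latter condition is posed there as future work. Besides, the theorem gives no convergence rate and no bound on the number of events. Hence it leaves open how much communication exact tracking needs.

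In this paper, both questions are answered. The contributions are threefold.

1. Compared with [1], the Hessians need not be identical, need not be bounded above, and need not exist. Local costs may be nonconvex, the graph may be directed and unbalanced, and a convex constraint is allowed. Consensus is reached in fixed time, and the tracking error decays at any prescribed rate.
2. We bound the number of broadcasts and the inter-event times explicitly. The count adapts to the actual drift, and the conditioning of the problem affects only a one-off logarithmic term.
3. We prove a lower bound for all deterministic triggering schemes, whatever their messages contain. It matches our count up to an absolute constant. A second lower bound gives the sharp dependence on $n$ when costs are examined one point at a time.

The design builds on known ideas. We use the method of inscribed ellipsoids [9,10], and cutting planes were applied to communication problems in [11]. Localization by balls appears in [12], accuracy certificates in [13,14], and rounding by an inscribed simplex in [15]. Local conditions that trigger a global update come from distributed monitoring [16,17], and sampled trigger checks from [18]. The lower bounds adapt adversary arguments from [19] and [20,21]. The new step is a set of locally monitored gradient records that is carried from one event to the next at a cost independent of the curvature.

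Section 2 contains the preliminaries and the problem. Section 3 presents the controller, its analysis and the lower bounds. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, the first coordinate vector is $e_1$, and gradients are taken with respect to $x$. A convex body is a compact convex set with nonempty interior. For a convex body $K\subset\mathbb R^n$, let $E(K)$ be its inscribed ellipsoid of maximal volume and $c(K)$ the center of $E(K)$. Put $\omega(K)=\ln\operatorname{vol}E(K)$. Then $\omega$ is monotone under inclusion, and $\omega(y+\lambda K)=\omega(K)+n\ln\lambda$ for $\lambda>0$.

### 2.2 Graph Theory

The $N\ge2$ agents communicate over a strongly connected digraph. A *broadcast* is one transmission of an agent to its out-neighbors. Fix a root, a spanning tree directed toward it, and a spanning tree directed away from it, both of depth at most $D$.

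A *round* consists of $2D$ equal time slots. In the first $D$ slots, partial sums travel up the first tree, one level per slot. In the last $D$ slots, the total travels down the second tree. Broadcasts occur at the beginnings of slots. Thus one round gives all agents the average of their data, and each agent broadcasts at most twice.

### 2.3 Convex Geometry

**Lemma 2.1** ([22,23]). Every convex body satisfies $K\subset c(K)+n(E(K)-c(K))$. If $K$ contains the unit ball, then this ball is $E(K)$ if and only if there are at most $n(n+3)/2$ unit vectors $u_j\in\partial K$ and weights $\lambda_j>0$ with $\sum\lambda_ju_j=0$ and $\sum\lambda_ju_ju_j^{\mathrm T}=I_n$.

**Lemma 2.2** ([9,10]). If the boundary of a closed half-space $H$ contains $c(K)$, then $\operatorname{vol}E(K\cap H)\le0.85\operatorname{vol}E(K)$. In particular, $\omega(K\cap H)\le\omega(K)-0.16$.

**Lemma 2.3** ([24], [25, Ch. 10]). For every convex body $K$ and $\epsilon\in(0,1/2]$, some set of $O(n^2\epsilon^{-1}\ln\epsilon^{-1})$ points of $K$ meets every ellipsoid $E\subset K$ with $\operatorname{vol}E\ge\epsilon\operatorname{vol}K$.

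The last statement is the $\epsilon$-net theorem, applied to ellipsoids, whose VC dimension is $O(n^2)$.

### 2.4 Problem Description

Agent $i$ has dynamics $\dot x_i=u_i$ in $\mathbb R^n$ and a private cost $f_i(x,t)$. The DTOP is

$$\min\ \sum_{i=1}^Nf_i(x_i,t)\qquad\text{s.t.}\quad x_1=\dots=x_N\in\Omega,\tag{1}$$

where $\Omega$ is closed and convex with nonempty interior. Put $F=\frac1N\sum_if_i$, and let $x^*(t)$ minimize $F(\cdot,t)$ on $\Omega$.

**Assumption 2.1.** Each $f_i(\cdot,t)$ is differentiable, and $F(\cdot,t)$ is $\mu$-strongly convex on $\Omega$.

**Assumption 2.2.** There are $\bar f>0$ and a measurable $v:[0,\infty)\to[0,\bar f]$ such that $\|\nabla f_i(x,t)-\nabla f_i(x,s)\|\le\int_s^tv$ for all $i$, $x\in\Omega$ and $s\le t$.

**Remark 1.** Assumptions 2.1–2.3 of [1] imply these, with $\Omega=\mathbb R^n$ and $v\equiv\bar f$. No counterpart of the identical-Hessian condition is imposed. For bounded $\Omega$, quadratic costs with Lipschitz time-varying coefficients are covered as well.

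Put $V=\bar f/\mu$. An accuracy function $\rho>0$ is *admissible* if

$$0\le\rho(s)-\rho(t)\le V(t-s)/16\qquad(s\le t).\tag{2}$$

Every positive nonincreasing $\rho_1$ dominates the admissible function $\inf_{s\ge0}\{\rho_1(t+s)+Vs/16\}$. Hence (2) excludes no convergence rate.

The agents share a clock. They know $\Omega$, a point $p_0\in\Omega$, the data $\mu,\bar f,\rho,N,D$, and their own places in the trees. They do not know $v$. Define

$$W(T)=\int_0^T\frac{v(t)}{\mu\rho(t)}dt,\qquad \overline W(T)=\int_0^T\frac{V}{\rho(t)}dt,\qquad \Lambda(T)=\ln\frac{\rho(0)}{\rho(T)}.$$

Then $W\le\overline W$ and $\Lambda\le\overline W/16$. We also write

$$\Delta_t(x)=\frac{F(x,t)-F(x^*(t),t)}{\mu},\qquad S_t(\delta)=\{x\in\Omega:\Delta_t(x)\le\delta\}.$$

Strong convexity and the optimality conditions give, for $x\in\Omega$,

$$\Delta_t(x)\ge\tfrac12\|x-x^*(t)\|^2,\qquad\|x^*(t)-x^*(s)\|\le V|t-s|.\tag{3}$$

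For $\delta>0$, the set $S_t(\delta)$ is a convex body. Contracting toward $x^*(t)$ shows that

$$\omega(S_t(\lambda\delta))\le\omega(S_t(\delta))+n\ln\lambda\qquad(\lambda\ge1).\tag{4}$$

The initial costs enter our bounds only through

$$\Gamma=\rho(0)^{-2}\max\{\Delta_0(x):x\in\Omega,\ \|x-p_0\|\le4\|\nabla F(p_0,0)\|/\mu+\rho(0)\},$$

which the agents need not know.

## 3 Main Results

In this section, we construct the controller and state the upper and lower bounds. The proofs follow.

Triggering conditions are checked on the grid

$$\theta_0=0,\qquad\theta_{l+1}=\theta_l+\frac{\rho(\theta_l)}{32V}.$$

We have $\theta_l\to\infty$ and, by (2), $\rho(\theta_{l+1})\ge\frac{511}{512}\rho(\theta_l)$. Communication takes place in *sessions*. Session $k$ starts at a grid point $t_k$, with $t_0=0$, and we put $\sigma_k=\rho(t_k)/8$.

To *probe* a point $p_j\in\Omega$, each agent evaluates $g_{ij}=\nabla f_i(p_j,\cdot)$ at the start of a round and stores it. The round delivers $g_j=\frac1N\sum_ig_{ij}$. This creates a *record* $(p_j,g_j,r_j)$, whose tolerance $r_j$ initially equals $\sigma_k$. All agents hold the same set $\mathcal B$ of records. Define

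$$q_j(x)=\frac{g_j^{\mathrm T}(x-p_j)}{\mu}+\frac14\|x-p_j\|^2,\qquad K(\mathcal B)=\{x\in\Omega:q_j(x)\le2r_j^2\ \ \forall j\in\mathcal B\}.$$

The measurement errors and the triggering function of agent $i$ are

$$\varepsilon_{ij}(t)=g_{ij}-\nabla f_i(p_j,t),\qquad G_i(t)=\max_{j\in\mathcal B}\{\|\varepsilon_{ij}(t)\|-\mu r_j/2\}.$$

They use only the agent's own cost. The event-triggered scheme is

$$t_{k+1}=\min\{\theta_l>t_k:\ G_i(\theta_l)>0\text{ for some }i,\ \text{ or }\ \rho(\theta_l)\le\rho(t_k)/2\},\tag{5}$$

with $\min\emptyset=\infty$. An agent with $G_i(\theta_l)>0$ raises an alarm, which is relayed in one round. If there is no alarm, this round is silent.

Every agent performs the following steps in session $k$. All choices are made by a common deterministic rule, so probe points need not be transmitted.

**Step 1 (relaxation).** If $k=0$, probe $p_0$. If $k\ge1$, double every tolerance. Then, while there are more than $n(n+3)/2$ records, delete one whose removal leaves $E(K(\mathcal B))$ unchanged. Call the resulting body $K_k^-$.

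Such a record exists by Lemma 2.1. Indeed, each contact point lies on the boundary of $\Omega$ or of one of the balls $\{q_j\le2r_j^2\}$, and it suffices to keep one ball for each contact point.

**Step 2 (location).** Put $Y_0=K_k^-$. For $m=1,2,\dots$, probe $c(Y_{m-1})$. Let $\psi$ be the maximum of the $q_j$ created so far in this step, and let $z$ minimize $\psi$ on $K_k^-$. If $\psi(z)\ge-\sigma_k^2$, set $z_k=z$ and go to Step 3. Otherwise put $Y_m=\{x\in K_k^-:\psi(x)\le0\}$.

**Step 3 (rounding).** Put $\eta=1/(40n)$ and start with no *anchors*. Repeat the following until there are $n+1$ anchors. Let $K=K(\mathcal B)$ and $c=c(K)$. Choose a nonconstant affine function $\phi$ that vanishes at the anchors found so far. Probe a maximizer $p_j$ of $|\phi|$ on $c+\eta(E(K)-c)$. Declare $p_j$ an anchor if $\min_Kq_j\ge-80n\sigma_k^2$.

This is the *single-probe variant*, in which a broadcast is an alarm or one $n$-vector. The *batch variant* uses the same session 0. For $k\ge1$, it replaces Steps 2 and 3 by the following step.

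**Step 2′ (batch).** In one round, probe all points of a set $\mathcal P$ given by Lemma 2.3 for $K_k^-$ and $\epsilon=(8n)^{-7n}$. Let $\psi$ be the maximum of the new $q_j$, and let $z_k$ minimize $\psi$ on $K_k^-$.

A batch message consists of $(2n)^{O(n)}$ numbers, regardless of the costs and the network. In both variants, $K_k$ denotes $K(\mathcal B)$ at the end of session $k$.

For $l\ge1$, the interval $[\theta_l,\theta_{l+1})$ is divided into $M+1$ equal rounds, the first being the alarm round. Here $M=1$ in the batch variant and $M=\lceil70n\ln(8n)\rceil$ in the single-probe variant. In $[0,\theta_1)$, the $m$th round takes the fraction $1/(m(m+1))$ of the interval.

Finally, the controller is $u_i=0$ on $[0,\theta_1)$ and

$$u_i(t)=\frac{y_l-x_i(\theta_l)}{\theta_{l+1}-\theta_l}\quad\text{on }[\theta_l,\theta_{l+1}),\qquad y_l=z_k\ \text{ for }t_k<\theta_l\le t_{k+1}.\tag{6}$$

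**Remark 2.** Compared with [1], the controller uses no Hessian and no sliding mode. In return, it uses two spanning trees and a common clock, evaluates gradients away from the agent's state, and solves auxiliary convex programs, which we take to be solved exactly. The resource being optimized is communication, not arithmetic.

Let $C_i(T)$ be the number of broadcasts of agent $i$ in $[0,T]$, and put $R=\ln(1+\Gamma)+9$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, let $\rho$ be admissible, and put $T_0=\rho(0)/(16V)$. For all initial states, the controller (6) with the scheme (5) has the following properties.

(i) For all $t\ge T_0$ and all $i$,
$$x_1(t)=\dots=x_N(t)\in\Omega,\qquad\|x_i(t)-x^*(t)\|\le\rho(t),\qquad\|u_i(t)\|\le65V.$$

(ii) For all $T\ge0$ and all $i$,
$$C_i(T)\le128W(T)+6\Lambda(T)+20nR\qquad\text{(batch variant)},$$
$$C_i(T)\le30n\,[130W(T)+8\Lambda(T)+R]\qquad\text{(single-probe variant)}.$$
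The single-probe variant uses at most $10n[130W(T)+8\Lambda(T)+R]$ probe points in $[0,T]$.

(iii) There is no Zeno behavior. After a broadcast at time $t\ge T_0$, the agent is silent for a time of at least $\rho(t)/(64VD(M+1))$.

For the lower bounds, a *scheme* is any deterministic causal protocol of the following kind. Given its own cost and the list of past broadcasts (times, senders and contents), each agent plans the time and content of its next broadcast. The earliest plan is executed, with ties broken by index. The state of each agent depends causally on its own cost and on this list. Messages and computations are unrestricted, and every agent may hear every broadcast.

**Theorem 3.2.** Let $\Omega=\mathbb R^n$, let $\rho$ be admissible, and let $T_0\ge0$ be arbitrary. Suppose a Zeno-free scheme guarantees $\|x_i(t)-x^*(t)\|\le\rho(t)$ for all $i$ and $t\ge T_0$, whenever the $f_i$ are $C^\infty$, $\mu$-strongly convex and satisfy $\|\partial_t\nabla f_i\|\le\bar f$. Put $Z(T)=\frac1{16}(\overline W(T)-\overline W(T_0))-1$.

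(i) There is an instance with all Hessians equal to $\mu I_n$ on which $\frac1N\sum_iC_i(T)\ge Z(T)/2$ for all $T\ge T_0$.

(ii) Suppose that $n\ge2$ and that agent 1 learns $f_1$ only by successively selecting probe points. At each of them it may see $f_1$ and all its derivatives for all times. Then, for every $T\ge T_0$, there is an instance on which it selects at least $(n-1)Z(T)/2$ points in $[0,T]$.

The batch bound is at most $129\overline W(T)+20nR$. Hence its growth in $T$ is optimal up to an absolute constant.

Theorem 3.1 is obtained from four lemmas. Lemma 3.1 shows that the records localize the optimum until the next event. Lemma 3.2 shows that each session ends in time. Lemma 3.3 gives tracking, and Lemma 3.4 counts the broadcasts.

The first two lemmas are proved together by induction on $k$. At $t=t_k$, Lemma 3.1 applies to any initial part of session $k$ that lies in its grid interval. This is all that the termination argument in Lemma 3.2 uses. Once the session is complete, Lemma 3.1 applies on all of $[t_k,t_{k+1}]$.

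**Lemma 3.1.** Let $t\in[t_k,t_{k+1}]$. Every record held in session $k$ after Step 1 satisfies $r_j\ge\sigma_k$, $\|\varepsilon_{ij}(t)\|\le\frac34\mu r_j$ for all $i$, and

$$q_j(x)\le\Delta_t(x)-\Delta_t(p_j)+r_j^2\qquad(x\in\Omega).\tag{7}$$

In particular, $S_t(\sigma_k^2)\subset K(\mathcal B)$. Moreover,

$$\omega(K_{k+1}^-)\le\omega(K_k)+2n,\tag{8}$$

and $t_k\le T$ implies

$$k\le32W(T)+\tfrac32\Lambda(T).\tag{9}$$

**Proof.** On any grid interval after $t_k$, a local gradient at a fixed point changes by at most $\bar f\rho(t_k)/(32V)=\mu\sigma_k/4$. A new record therefore has errors at most $\mu\sigma_k/4$ throughout the grid interval that starts at $t_k$.

After doubling, an old record has $r_j\ge2\sigma_k$, and by induction its errors at $t_k$ are at most $\frac38\mu r_j$. They stay below or at $\frac12\mu r_j$ on that interval. At every later grid point before $t_{k+1}$, all errors are at most $\frac12\mu r_j$ by (5). They are thus at most $\frac34\mu r_j$ until the next grid point.

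It follows that $\|g_j-\nabla F(p_j,t)\|\le\mu r_j$. With $d=\|x-p_j\|$, strong convexity gives

$$\Delta_t(x)-\Delta_t(p_j)\ge q_j(x)+\tfrac14d^2-r_jd\ge q_j(x)-r_j^2.$$

This is (7). On $S_t(\sigma_k^2)$ it yields $q_j\le\sigma_k^2+r_j^2\le2r_j^2$.

For (8), take $x^*=x^*(t_{k+1})$, so that $q_j(x^*)\le r_j^2$ with the tolerances of session $k$. After doubling, the constraints read $q_j(x)\le8r_j^2$. If $x\in\Omega$ satisfies them, convexity gives $\frac67x^*+\frac17x\in K_k$. So doubling raises $\omega$ by at most $n\ln7\le2n$, and the deletions do not change it.

For (9), suppose that $t_{k+1}$ is caused by an alarm. During $[t_k,t_{k+1}]$, the gradient at the offending record has moved by more than $\mu\sigma_k/2$ if the record is new, and by more than $\mu r_j/8\ge\mu\sigma_k/4$ if it is old. Hence $W(t_{k+1})-W(t_k)>1/32$. Any other event at least halves $\rho(t_k)$, which happens at most $\Lambda(T)/\ln2$ times. ∎

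**Lemma 3.2.** Every session ends within its grid interval, with $\psi(z_k)\ge-\sigma_k^2$ and

$$\omega(K_k)\le\omega(S_t(\sigma_k^2))+n\ln(6480n^5)\qquad(t\in[t_k,t_{k+1}]).\tag{10}$$

After $J$ probes of Steps 2 and 3,

$$\omega(K(\mathcal B))\le\omega(K_k^-)+2n-J/10.\tag{11}$$

**Proof.** Write $\sigma=\sigma_k$ and $S=S_{t_k}(\sigma^2)$. For $k\ge1$, (5) gives $\rho(t_k)\ge\frac{511}{1024}\rho(t_{k-1})$, so $\sigma_{k-1}^2\le5\sigma^2$. Apply (10) for session $k-1$ at $t=t_k$, and then (4) and (8). Since $5\cdot6480\le8^5$,

$$\omega(K_k^-)\le\omega(S)+2n+5n\ln(8n)\qquad(k\ge1).\tag{12}$$

*Progress in Step 2.* Suppose the first $m$ tests fail. Then $Y_m$ is a convex body, because $\psi(z)<0$. Every gradient involved is nonzero, because $q_j(z)<0$. The condition $q_j(x)\le0$ implies $g_j^{\mathrm T}(x-p_j)\le0$. So Lemma 2.2 gives $\omega(Y_m)\le\omega(K_k^-)-0.16m$.

We have $\psi(z)<-\sigma^2$, and $\psi\le2\sigma^2$ on $K(\mathcal B)$. Hence $\frac23z+\frac13K(\mathcal B)\subset Y_m$, and

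$$\omega(K(\mathcal B))\le\omega(K_k^-)+n\ln3-0.16m.$$

*Progress in Step 3.* Suppose $p_j$ is not an anchor. Then some $y\in K$ has $q_j(y)<-2\sigma^2/\eta$. Put $K^+=K\cap\{q_j\le2\sigma^2\}$ and $H=\{x:g_j^{\mathrm T}(x-p_j)\le0\}$. By convexity,

$$(\eta y+K^+)/(1+\eta)\subset K\cap H.$$

The symmetry of $E(K)$ gives $c-p_j\in\eta(K-c)$. Therefore $K\subset\widetilde K:=p_j+(1+\eta)(K-c)$, and $c(\widetilde K)=p_j$. Applying Lemma 2.2 to $\widetilde K$ yields

$$\omega(K^+)\le\omega(K)+2n\ln(1+\eta)-0.16\le\omega(K)-0.1.$$

The remaining probes are the last one of Step 2 and the $n+1$ anchors. They do not increase $\omega$. Since $n\ln3+(n+2)/10\le2n$, we obtain (11).

*Termination.* As $S\subset K(\mathcal B)$, (11) bounds $J$. Thus session 0 is finite. For $k\ge1$, (12) gives $J\le40n+50n\ln(8n)<M$, so a single-probe session fits into its interval.

*Proof of (10) after Step 3.* Let $a_0,\dots,a_n$ be the anchors in the order found, and let $\Sigma$ be their convex hull. Since $x^*(t)\in K_k$, the record of each anchor satisfies $q_j(x^*(t))\ge-80n\sigma^2$. By (7), $\Sigma\subset S_t(81n\sigma^2)$.

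For $1\le m\le n$, let $\phi_m$ be the function used to find $a_m$, scaled so that $\phi_m(a_m)=1$. It vanishes at $a_0,\dots,a_{m-1}$. Hence $\Phi=(\phi_1,\dots,\phi_n)$ is an affine bijection that maps $\Sigma$ onto a simplex of volume $1/n!$.

We have $|\phi_m|\le1$ on the small ellipsoid over which it was maximized. By Lemma 2.1, $\phi_m$ varies by at most $2n/\eta=80n^2$ on $K_k$. Therefore

$$\operatorname{vol}K_k\le n!\,(80n^2)^n\operatorname{vol}\Sigma\le(80n^4)^ne^{\omega(\Sigma)},$$

where Lemma 2.1 was also applied to $\Sigma$. Now (4) gives (10).

*The batch step.* By Lemma 2.1 and (12), $(8n)^{-7n}\operatorname{vol}K_k^-\le8^{-n}e^{\omega(S)}$. So $\mathcal P$ meets every ellipsoid in $K_k^-$ of volume at least $8^{-n}e^{\omega(S)}$.

If $\psi(z_k)<-\sigma^2$, then $\psi<0$ on the ellipsoid $\frac23z_k+\frac13E(S)\subset K_k^-$. This ellipsoid contains a point $p_j\in\mathcal P$, but $\psi(p_j)\ge q_j(p_j)=0$. Hence $\psi(z_k)\ge-\sigma^2$.

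Next, put $E'=\frac12(x^*(t)+E(K_k))\subset K_k$. If $p_j\in\mathcal P\cap E'$, then $2p_j-x^*(t)\in K_k$. This gives $g_j^{\mathrm T}(p_j-x^*(t))\le2\mu\sigma^2$, and so $q_j(x^*(t))\ge-2\sigma^2$. By (7), the convex hull $\Sigma'$ of $\mathcal P\cap E'$ lies in $S_t(3\sigma^2)$.

Choose affine coordinates in which $E'$ is the unit ball. For a unit vector $u$, the ball of radius $\frac14$ about $\frac34u$ lies in $E'$. Its original volume is $8^{-n}e^{\omega(K_k)}\ge8^{-n}e^{\omega(S)}$, so it meets $\mathcal P$. Thus the support function of $\Sigma'$ is at least $\frac12$, and $\Sigma'$ contains the ball of radius $\frac12$. It follows that

$$\omega(K_k)\le\omega(\Sigma')+n\ln4\le\omega(S_t(\sigma^2))+n\ln12,$$

which implies (10). ∎

**Lemma 3.3.** Statement (i) of Theorem 3.1 holds.

**Proof.** Let $t\in[t_k,t_{k+1}]$. By Lemma 3.1, $x^*(t)\in K_k^-$ and $\psi(x^*(t))\le\sigma_k^2$. The function $\psi$ is $\frac12$-strongly convex, and $z_k$ minimizes it on $K_k^-$. Hence

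$$\tfrac14\|x^*(t)-z_k\|^2\le\psi(x^*(t))-\psi(z_k)\le2\sigma_k^2.$$

If $t_k<\theta_l\le t_{k+1}$, then $\rho(t_k)\le2\rho(\theta_{l-1})$ by (5). Thus $\|y_l-x^*(\theta_l)\|\le3\sigma_k\le\frac34\rho(\theta_{l-1})$.

By (6), $x_i(\theta_{l+1})=y_l$ for $l\ge1$. So for $l\ge2$ and $t\in[\theta_l,\theta_{l+1}]$, all agents occupy the same point of the segment $[y_{l-1},y_l]\subset\Omega$. By (3),

$$\|x_i(t)-x^*(t)\|\le\tfrac34\rho(\theta_{l-2})+V(\theta_{l+1}-\theta_{l-1})\le\tfrac{13}{16}\rho(\theta_{l-2})\le\rho(t),$$

since $\frac{13}{16}\le(\frac{511}{512})^3$. Applying this bound at both ends of the interval gives

$$\|u_i\|\le\frac{2\rho(\theta_l)}{\theta_{l+1}-\theta_l}+V=65V.$$

Finally, $\theta_2\le T_0$. ∎

**Lemma 3.4.** Statements (ii) and (iii) of Theorem 3.1 hold.

**Proof.** Let $t_k\le T$ be the start of the last session, and abbreviate $W=W(T)$ and $\Lambda=\Lambda(T)$. Consider first the single-probe variant, and let $\Pi$ be the number of probes in sessions $0,\dots,k$. Summing (8) and (11), and counting the probe at $p_0$, gives

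$$\Pi\le40n(k+1)+10\,[\omega(K_0^-)-\omega(K_k)].\tag{13}$$

For $t\le T$, the function $F(\cdot,t)-F(\cdot,0)$ is Lipschitz on $\Omega$ with constant $\mu d$, where $d=\rho(0)W$. By (3),

$$\Delta_t(x)\le\Delta_0(x)+d\|x-x^*(t)\|\le\Delta_0(x)+\tfrac12\Delta_t(x)+d^2.$$

So $\Delta_t\le2\Delta_0+2d^2$. The set $K_0^-$ lies in the ball used to define $\Gamma$. Therefore

$$K_0^-\subset S_{t_k}\big(2\rho(0)^2(1+\Gamma)(1+W)^2\big).$$

Since $S_{t_k}(\sigma_k^2)\subset K_k$, (4) gives

$$\omega(K_0^-)-\omega(K_k)\le n\,[\ln128+\ln(1+\Gamma)+2W+2\Lambda].$$

Combining this with (9) and (13), we obtain $\Pi\le10n[130W+8\Lambda+R]$. A session has at least three probes and at most one alarm round, and each round costs an agent at most two broadcasts. Hence $C_i(T)\le3\Pi$.

In the batch variant, the same estimate with $T=0$ bounds session 0 by $20nR$ broadcasts. Each later session costs at most four. Now (9) gives the batch bound.

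These bounds exclude Zeno behavior. An agent broadcasts at most once per slot, and for $l\ge1$ the slots of $[\theta_l,\theta_{l+1})$ have length $\rho(\theta_l)/(64VD(M+1))$. This proves (iii). ∎

Theorem 3.1 is now proved, and we turn to the lower bounds.

**Proof of Theorem 3.2.** Put $s_1=T_0$ and $s_{m+1}=s_m+8\rho(s_m)/V$, and call $(s_m,s_{m+1}]$ the $m$th window. By (2), $\rho(s_{m+1})\ge\rho(s_m)/2$. So $\overline W$ grows by at most 16 in each window. The number $Q$ of complete windows in $[T_0,T]$ is therefore at least $Z(T)$.

*(i)* Let $\beta_m$ be a smooth bump supported inside the $m$th window, with $|\dot\beta_m|\le V$ and value $3\rho(s_m)$ at the midpoint. Take

$$f_i(x,t)=\frac\mu2\Big\|x-\sum_m\xi_{im}\beta_m(t)e_1\Big\|^2,\qquad\xi_{im}\in\{-1,1\}.$$

We choose the signs window by window. By causality, the signs of earlier windows determine all broadcasts up to $s_m$.

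At first, call all agents free. Consider the earliest planned broadcast, over all agents and all signs still allowed, with ties broken by index. If it falls in the window and its sender is free, fix the sender's sign to one that produces it. This broadcast then comes next for every choice of the remaining signs. Repeat until no planned broadcast falls in the window. The process ends, because there are at most $N$ signs to fix and the scheme is Zeno-free.

At the end, every fixed agent has broadcast in the window. Moreover, the list of broadcasts up to $s_{m+1}$ does not depend on the free signs.

Suppose that at most $N/2$ agents are fixed. Then there are an agent $i$ and a set $U$ of at least $N/2$ free agents with $i\notin U$. Changing all signs in $U$ from $1$ to $-1$ leaves $x_i$ unchanged in the window. However, it moves $x^*$ at the midpoint by at least $3\rho(s_m)$. One of the two choices then has error greater than $\rho(s_m)$, a contradiction.

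So more than $N/2$ agents broadcast in the window. Fix the free signs arbitrarily and continue. The resulting instance has at least $NQ/2$ broadcasts in $[0,T]$, for every $T$.

*(ii)* Assume $Q\ge1$, since otherwise there is nothing to prove. Write $x=(a,w)\in\mathbb R\times\mathbb R^d$ with $d=n-1$. Take

$$f_i=\tfrac\mu2\|x-Vte_1\|^2\quad(i\ge2),\qquad f_1=\tfrac\mu2\|x-Vte_1\|^2+N\mu h(x),$$

where $h$ is convex and does not depend on time. Then $F/\mu=\frac12\|x-Vte_1\|^2+h$.

Put $\alpha_m=Vs_m/2$ and $\lambda_m=2\rho(s_m)$. For $m\le Q$, $j\le d$ and signs $\xi_{mj}$, define

$$A_{mj}(x)=\alpha_ma-\tfrac12\alpha_m^2+\lambda_m\sqrt d\,\xi_{mj}w_j,\qquad h^0=\max_{m,j}A_{mj}.$$

We claim that, for $h=h^0$, the minimizer at time $s_m$ is $\hat x_m=(\alpha_m,-\lambda_m\xi_m/\sqrt d)$. At this point, $A_{mj}=\frac12\alpha_m^2-\lambda_m^2$ for every $j$. For $m'\ne m$, we have $|\alpha_m-\alpha_{m'}|\ge2\max\{\lambda_m,\lambda_{m'}\}$, and hence

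$$A_{m'j}(\hat x_m)\le\tfrac12\alpha_m^2-\tfrac12(\alpha_m-\alpha_{m'})^2+\lambda_m\lambda_{m'}\le\tfrac12\alpha_m^2-\lambda_m^2.$$

So all $A_{mj}$ are active at $\hat x_m$. The average of their gradients is $Vs_me_1-\hat x_m$, which proves the claim.

We now choose the signs adaptively and smooth the maximum, following [21]. Let $L$ be a common Lipschitz constant of the $A_{mj}$, and choose $\delta>0$ with $2\sqrt{(Qd+1)\delta}\le\rho(T)/4$. Let $\chi$ be a smooth probability density supported in the ball of radius $\delta/(4L)$.

At the $r$th selected point, with $r\le Qd/2$, choose an unfixed pair $(m,j)$ and a sign that together maximize $A_{mj}$ there. Fix this sign and assign the offset $o_{mj}=r\delta$. Answer as if $h$ were the convolution of $\chi$ with the maximum of $A_{mj}-o_{mj}$ over the pairs fixed so far. At the end, give the remaining pairs arbitrary signs and the offset $Qd\delta$, and put

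$$h=\chi*\max_{m,j}(A_{mj}-o_{mj}).$$

At the $r$th point, every later piece is at least $\delta$ below the $r$th piece. It therefore does not exceed that piece within distance $\delta/(2L)$. So all answers are consistent with every completion.

The function $h$ is smooth and convex, and $|h-h^0|\le(Qd+1)\delta$. By strong convexity, $\|x^*(s_m)-\hat x_m\|\le\rho(T)/4$.

If at most $Qd/2$ points are selected in $[0,T]$, then some $m$ has at least $d/2$ unfixed signs. Two completions that differ in all of them produce the same states on $[0,T]$. Their minimizers at $s_m$ differ by at least

$$\sqrt2\lambda_m-\rho(T)/2>2\rho(s_m).$$

This contradicts the guarantee. Hence more than $Qd/2$ points are selected. ∎

**Remark 3.** The hard instances do not inflate the term $R$. With $p_0=0$, those in (i) have $\Gamma=1/2$. Those in (ii) have $L\le\rho(0)(\overline W(T)/2+2\sqrt n)$ and $\Gamma\le\frac12(1+5L/\rho(0))^2$. So the single-probe variant uses $O(n\overline W(T))$ points on them once $\overline W(T)\ge\ln(2n)$, which matches (ii). Part (ii) counts probe points. It does not decide whether short messages produced by richer local computations could avoid the factor $n$.

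## 4 Illustrative Example

We return to the battery application of [1,3]. The statements in this section are analytical, and no simulation is reported.

First, unequal Hessians can defeat the controller of [1]. Take two packages with $f_1=\frac12x^2$ and $f_2=\frac32(x-1)^2$, starting from $x_1=0$ and $x_2=1$. The auxiliary variables $s_i$ of that controller start at zero and remain there. The two remaining signum terms are opposite, so $x_1+x_2\equiv1$. Since $x^*=3/4$, one of the errors is always at least $1/4$. For our controller, $W\equiv0$ here. With an admissible $\rho(t)=\rho(0)e^{-at}$, Theorem 3.1 gives exponential convergence with $O(1+aT)$ broadcasts.

Next, take the six demand signals $b_i(t)$ of [1], namely $t$, $0.2t$, $0.5\sin2t$, $0.1\cos2t$, $0.5t$ and $1.2t$. Add an arbitrary differentiable convex wear cost $\varphi_i$ to each package:

$$f_i(x,t)=\tfrac12(x-b_i(t))^2+\varphi_i(x).$$

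For $\varphi_i(x)=ix^4$, the Hessians are different and are unbounded along the optimal trajectory. Our assumptions hold with $\mu=1$ and $\bar f=1.2$ for every choice of the $\varphi_i$.

The accuracy $\rho(t)=0.1(1+t)^{-1/2}$ is admissible, and $\overline W(T)=8((1+T)^{3/2}-1)$. All packages agree and meet this accuracy from $t=1/192$ on. In either variant, each broadcasts $O(T^{3/2})$ times as $T\to\infty$, with a leading constant independent of the wear costs. By Theorem 3.2, no deterministic scheme can guarantee this accuracy for all costs with the same $\mu$ and $\bar f$ using $o(T^{3/2})$ broadcasts.

## 5 Conclusion

We have removed the identical-Hessian condition from event-triggered distributed time-varying optimization without replacing it by an upper bound on the curvature. The controller reaches consensus in fixed time and tracks at any prescribed rate. Its worst-case number of broadcasts grows as $(\bar f/\mu)\int_0^Tdt/\rho(t)$, which is optimal up to an absolute constant.

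The dimension-free count uses messages whose length grows rapidly with $n$, while single-vector messages cost a factor $n$. The best trade-off between these two cases remains open. So does the question whether the same counts can be reached without spanning trees or a common clock.
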